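# The Limits of Predictive Models in Imitation Learning and Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that pays for every interaction with its environment can save interactions by predicting gradients with a model fitted online. Cheng, Yan, Theodorou and Boots showed that this improves the convergence of online imitation learning to $N^{-3/4}$, $N^{-1}$, $N^{-3/2}$ or $N^{-2}$, according to which of the policy loss and the model loss are strongly convex. We prove that, with sampled model losses allowed, all four rates are minimax optimal among guarantees independent of dimension and smoothness. The lower bounds permit randomization and unlimited computation. They hold even when the total cost is convex and the imitation gradient is its exact gradient. The construction also settles a question in convex optimization. Suppose that a convex objective is $G$-Lipschitz, $L$-smooth, and linear with coefficient norm $B$ in a known 1-Lipschitz feature map. Then the minimax error after $N$ gradient queries on domains of radius $R$ is
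$$\Theta\big(\min\{GR/\sqrt N,\ BR/N,\ LR^2/N^2\}\big).$$
In the worst case, therefore, the gains from model learning and from Nesterov acceleration cannot be combined.

## 1 INTRODUCTION

Online imitation learning (IL) trains a policy by running it, asking an expert about the states it reached, and updating [2]. Every round requires a run in the real environment, so the number of rounds $N$ is the resource to save. Treating the losses as adversarial gives error of order $N^{-1/2}$ for convex losses and about $N^{-1}$ for strongly convex ones.

Cheng et al. [1] exploited the fact that the environment stays fixed and can be learned. Their MoBIL algorithms fit a predictive model of the gradient and use its forecast in the next update, as in optimistic online learning [3]. They obtain four improved rates. To our knowledge, no matching lower bounds have been published.

There are two reasons to expect further improvement. First, the analysis charges the model its regret against an adversary, although the learner chooses where the model is tested. Second, it makes no use of convexity of the total cost, which often allows acceleration by momentum. When the model is a Hessian estimate, learning and momentum do reinforce each other [4].

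In this work, we show that neither observation leads to a better general rate. We determine the complexity of convex optimization with known features (Theorem 1) and of online IL with predictive models (Theorem 2), both up to absolute constants.

The main difficulty is to find convex functions that are as hard to minimize as the classical examples [5], yet linear in a parameter of the smallest norm that the upper bound permits. We average Nemirovski's shifted maximum [6] over its shift and place the result along a hidden path in a tree of flows. Conservation of flow then bounds the Jacobian of the features by a constant.

## 2 PRELIMINARIES

Vector norms are Euclidean and matrix norms are operator norms. Asymptotic notation hides only absolute constants.

### 2.1 Problem Setup: IL with a Predictive Model

We follow [1]. Let $\Pi\subset\mathbb R^d$ be a compact convex set of policies, $J$ the average cost, and $\pi^*$ the expert. Let
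$$F(\pi',\pi)=\mathbb E_{s\sim d_{\pi'}}[D(\pi^*_s\|\pi_s)]$$
be the imitation loss of $\pi$ on the states visited by $\pi'$, scaled so that $J(\pi)-J(\pi^*)\le F(\pi,\pi)$. We assume that $F$ is continuous, and convex and $C^1$ in its second argument. The bias of the policy class is $\epsilon_\Pi=\min_\pi\max_{\pi'}F(\pi',\pi)$. By the minimax theorem, this is the smallest bias constant admissible in [1].

A model class is a compact convex set $\Theta$ whose elements index continuous vector fields $\hat g_\theta$ on $\Pi$. In round $n$ the learner runs $\pi_n\in\Pi$. It observes the trajectory, the whole function $f_n=F(\pi_n,\cdot)$, and a whole convex model loss $\tilde h_n:\Theta\to\mathbb R$. The model loss depends on $\pi_n$ and on fresh randomness, and its mean satisfies
$$h_n(\theta)\ge\|\nabla_2F(\pi_n,\pi_n)-\hat g_\theta(\pi_n)\|^2.\tag{1}$$
We take the model class to be realizable: some $\theta^*\in\Theta$ always has $\tilde h_n(\theta^*)=0$.

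After $N$ rounds the learner returns any $\bar\pi\in\Pi$. Its *excess cost* is
$$\mathcal E=\mathbb E J(\bar\pi)-J(\pi^*)-\epsilon_\Pi .$$
If $\bar\pi=\pi_n$ with probability proportional to $w_n$, then $\mathcal E$ is at most the expected weighted average regret. A lower bound on $\mathcal E$ therefore also applies to the regret studied in [1].

### 2.2 Convex Optimization with Known Features

The learner knows a compact convex set $X\subset\mathbb R^d$ within distance $R$ of the origin. It also knows a $C^1$ map $\phi$ into a Euclidean space, whose Jacobian has norm at most 1 on $X$. The objective is $f=\langle\theta,\phi\rangle$ for an unknown $\theta$ with $\|\theta\|\le B$. Thus $f$ lies in a ball of a known reproducing kernel Hilbert space.

We are promised that $f$ is convex, $G$-Lipschitz and $L$-smooth. A query at $x\in X$ returns $f(x)$ and $\nabla f(x)$. The *minimax error* is the best worst-case expected suboptimality of a randomized $N$-query algorithm, for the worst choice of $(X,\phi)$.

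## 3 HIDING A PATH IN A LINEAR MODEL

We first isolate the properties that make a linear model hard. We then give a simple example and the convex example on which the main results rest.

### 3.1 Path Families

Fix an even $m$ and an alphabet of size $M$. Let $T$ be the set of nonempty words of length at most $m$. We write $v^-$ for $v$ without its last letter, and $p\preceq v$ if $p$ is a nonempty prefix of $v$, possibly $v$ itself. The unknown is a word $\sigma$ of length $m$. Its prefix of length $i$ is $\sigma^i$. The indicator of its prefixes is $\theta^\sigma\in\mathbb R^T$, which has norm $\sqrt m$.

Consider a compact convex set $X\ni0$ in the ball of radius $\sqrt m$ in $\mathbb R^d$, with continuous maps $\phi_v:X\to\mathbb R$ and $V_v:X\to\mathbb R^d$ for $v\in T$. For each $x\in X$, some words are declared *open*. The open words include the empty word and are closed under taking prefixes. Put
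$$\psi_\sigma=\sum_{v\preceq\sigma}\phi_v,\qquad V^\theta=\sum_v\theta_vV_v,\qquad V^\sigma=V^{\theta^\sigma},$$
$$\ell_\sigma(x,u)=\psi_\sigma(x)+\langle V^\sigma(x),u-x\rangle,\qquad \ell^*_\sigma=\min_{u\in X}\max_{x\in X}\ell_\sigma(x,u).$$

**Definition 1.** These data form a *path family of depth $m$* if the following hold for all $x\in X$, $\sigma$ and $\theta\in\mathbb R^T$.

- **(P1)** Every word has at most $M/2$ open children. Unless $v^-$ is open, $\phi_v(x)=0$ and $V_v(x)=0$.
- **(P2)** $\|V^\sigma(x)\|\le1$ and $\|V^\theta(x)\|\le5\|\theta\|$.
- **(P3)** $\psi_\sigma(x)\ge\ell^*_\sigma$. If $\sigma^{m/2}$ is not open, then $\psi_\sigma(x)\ge\ell^*_\sigma+1/4$.

The *visible prefix* at $x$ is the shortest prefix of $\sigma$ that is not open, or $\sigma$ itself if all are open. By (P1), it determines $\psi_\sigma(x)$ and $V^\sigma(x)$.

**Lemma 1.** *Let $m=20N$ and let $\sigma$ be uniform. An algorithm makes $N$ adaptive queries in $X$. After each, it is told the visible prefix and a pair $(I,\sigma_I)$, where $I$ is a fresh uniform index in $\{1,\dots,m\}$. Then its output $\bar x\in X$ satisfies $\mathbb E[\psi_\sigma(\bar x)-\ell^*_\sigma]\ge1/8$.*

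*Proof.* Treat $\bar x$ as one more query, and draw each letter of $\sigma$ only when it is first needed. Answer a query by scanning $\sigma$ from the left until the prefix ceases to be open. By (P1), each newly drawn letter ends the scan with conditional probability at least $1/2$. A scan therefore draws at most two letters in expectation.

Including the letters $\sigma_I$, the expected number drawn is at most $2(N+1)+N\le5N$. If $\sigma^{m/2}$ is open at $\bar x$, then at least $10N$ letters have been drawn. By Markov's inequality this has probability at most $1/2$. Now apply (P3). ∎

### 3.2 A Simple Family

Our first example is a continuous version of the string guessing problem of Braun, Guzmán and Pokutta [7], in which a query reveals its first wrong sign.

**Proposition 1.** *There is a path family with $d=m$ in which every $V^\sigma$ is 2-Lipschitz.*

*Proof.* Take the alphabet $\{\pm1\}$ and $X=[-1,1]^m$. Let $a_\emptyset=1$ and $a_v(x)=\min_{j\le|v|}(v_jx_j)_+$. Call $v$ open if $a_v>0$. For $|v|=i$, set
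$$q_v=a_{v^-}-a_v\ge0,\qquad \phi_v=q_v(1-v_ix_i),\qquad V_v=-q_vv_ie_i .$$
Each level has at most one open word, which gives (P1). The $q_v$ sum to at most 1 along a path, and at most two are nonzero on each level. This gives (P2).

Since $\ell_\sigma(x,u)=\sum_iq_{\sigma^i}(1-\sigma_iu_i)$, we have $\ell^*_\sigma=0$ and $\psi_\sigma\ge0$. Write $a_i=a_{\sigma^i}$. If $q_{\sigma^i}>0$, then $\sigma_ix_i\le a_i$. If $\sigma^{m/2}$ is not open, then $a_m=0$, so
$$\psi_\sigma(x)\ge\sum_i(a_{i-1}-a_i)(1-a_i)\ge\int_0^1(1-t)\,dt=\tfrac12 .$$

Finally, $V^\sigma$ is continuous and piecewise affine. On each piece, every $a_i$ is constant or equals some $\sigma_jx_j$, and each $j$ is used on an interval of indices $i$. Every row and column of the Jacobian thus has at most two nonzero entries, each $\pm1$. Its norm is at most 2. ∎

### 3.3 A Convex Family

The field in Proposition 1 is not the gradient of $\psi_\sigma$, so it leaves open whether convexity helps. The next construction is our main step.

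**Proposition 2.** *There is a path family with $d=O(m^9)$ in which $V_v=\nabla\phi_v$ and every $\psi_\sigma$ is convex, 1-Lipschitz and $8m$-smooth on $\mathbb R^d$. In particular, $\ell^*_\sigma=\min_X\psi_\sigma$.*

**Construction.** Take the alphabet $\{1,\dots,8m\}$ and a prime $Q\in[64m^4,128m^4]$. To keep the dimension polynomial, we encode words by DeVore's vectors [8]. For a word $v$ of length $i$, let $P_v(t)=\sum_jv_jt^{j-1}$ over $\mathbb F_Q$. Let $\xi_v\in\mathbb R^{m\times Q\times Q}$ be $Q^{-1/2}$ times the indicator of $\{(i,t,P_v(t)):t\in\mathbb F_Q\}$.

These are unit vectors, and vectors on different levels are orthogonal. Two distinct polynomials of degree below $m$ agree at fewer than $m$ points, so
$$0\le\langle\xi_v,\xi_w\rangle\le\frac1{64m^3}\qquad(v\ne w).\tag{2}$$
Let $u^\sigma=\sum_{v\preceq\sigma}\xi_v$, and let $X$ be the convex hull of $0$ and all the $u^\sigma$. Write $z_v=2m\langle\xi_v,x\rangle$. For every word $v$, including the empty word, define
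$$H_v(x)=\int_1^2\min\Big\{s(|v|+1),\ \min_{p\preceq v}\big(z_p+s|p|\big)\Big\}\,ds .$$
For $v\in T$ set
$$\phi_v=\frac{H_{v^-}-H_v}{2m},\qquad\text{so that}\qquad\psi_\sigma=\frac{3/2-H_\sigma}{2m}.$$
Call $v$ *open* if $z_p\ge1$ for all $p\preceq v$, and *exposed* if $v^-$ is open.

*Proof of Proposition 2.*

**Step 1: Convexity and smoothness.** Fix a word $v$ of length $n$. Write $z_1,\dots,z_n$ for the values on its prefixes and put $z_{n+1}=0$. The integrand of $H_v$ is $\min_{i\le n+1}(z_i+si)$, and the minimizing index is nonincreasing in $s$. So $H_v$ is the minimum of $\int_1^2(z_{i(s)}+s\,i(s))\,ds$ over nonincreasing index functions $i(\cdot)$.

Describe such a function by the lengths $\lambda_j$ of the intervals $\{s:i(s)\ge j\}$, which all start at 1. This gives
$$H_v=\min_{1=\lambda_1\ge\dots\ge\lambda_{n+1}\ge0}\ \sum_{j\le n}(\lambda_j-\lambda_{j+1})z_j+\sum_{j\le n+1}\Big(\lambda_j+\frac{\lambda_j^2}2\Big).$$
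This has the form $\min_\lambda\langle z,\Delta\lambda\rangle+\omega(\lambda)$, with $\omega$ 1-strongly convex and $\|\Delta\|\le2$. Any such function is concave and has the $\|\Delta\|^2$-Lipschitz gradient $\Delta\lambda(z)$, where $\lambda(z)$ is the minimizer [9, Theorem 1].

Here the gradient has nonnegative entries with sum at most 1. The vectors $\xi_p$ along a path are orthonormal. Hence every $\phi_v$ is $C^1$, and $\psi_\sigma$ is convex, 1-Lipschitz and $8m$-smooth.

**Step 2: The gap.** We always have $H_\sigma\le\frac32(m+1)$. Equality holds at $u^\sigma$, where $z_p=2m$ along the path. Thus $\min_X\psi_\sigma=-3/4$.

If $\sigma^{m/2}$ is not open, then $z_{\sigma^i}<1$ for some $i\le m/2$. The integrand is then at most $s(i+1)$, so $\psi_\sigma\ge-3/8$. This proves (P3).

**Step 3: Conservation of flow.** From now on fix $x=\sum_\sigma\nu_\sigma u^\sigma\in X$, where $\nu\ge0$ has total mass at most 1. Let $\nu(v)=\sum_{\sigma\succeq v}\nu_\sigma$. By (2),
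$$2m\,\nu(v)\le z_v\le2m\,\nu(v)+\frac1{32m^2}.$$
In particular $z_v\ge0$, and a nonempty open word has $\nu(v)\ge1/(4m)$. Each level therefore has at most $4m=M/2$ open words and at most $32m^2$ exposed words. It follows that, for every $p\in T$ and $i>|p|$,
$$\sum_{v\succeq p,\ |v|=i,\ v\text{ exposed}}z_v\le z_p+1 .\tag{3}$$
By (2), the Gram matrix of the exposed vectors $\xi_v$ has norm at most $1+32m^2/(64m^3)\le2$.

**Step 4: The feature gradients.** For $p\preceq v$, let $k_{pv}=|v|-|p|$, and define
$$\rho_v(s)=\min_{p\preceq v}(z_p-sk_{pv}).$$
The integrand of $H_v$ is $s|v|+\min\{s,\rho_v(s)\}$. Because $z_v\ge0$, that of $H_{v^-}$ is $s|v|+\min\{0,\rho_v(s)\}$.

In the definition of each integrand, the terms have distinct slopes in $s$. The minimizing term is thus unique for all but finitely many $s$, and we may differentiate under the integral. For these $s$, the term containing $z_p$ is active in $H_v$ exactly when $p$ attains $\rho_v(s)$ and $\rho_v(s)<s$. It is active in $H_{v^-}$ exactly when $p$ attains $\rho_v(s)$ and $\rho_v(s)<0$. Therefore
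$$\nabla\phi_v(x)=-\sum_{p\preceq v}c_{pv}\xi_p,\tag{4}$$
where $c_{pv}$ is the measure of
$$S_{pv}=\{s\in[1,2]:\ p\text{ attains }\rho_v(s),\ \ 0\le\rho_v(s)<s\}.$$
If $v$ is not exposed, some $p\preceq v^-$ has $z_p<1$, so $\rho_v<0$ on $[1,2]$. Then $\phi_v(x)$ and all $c_{pv}$ vanish. With Step 3, this proves (P1). It also shows that $c_{pv}\neq0$ only if both $v$ and $p$ are exposed.

**Step 5: The norm of the matrix $c$.** Its diagonal entries are at most 1. For the remaining entries we use two weighted estimates.

First fix $v$. The function $\rho_v$ is continuous, nonincreasing and at most $z_v$. Its slope is $-k_{pv}$ almost everywhere on $S_{pv}$. Hence
$$\sum_pk_{pv}c_{pv}\le\int_{\{\rho_v\ge0\}}|\rho_v'(s)|\,ds\le z_v.\tag{5}$$

Next fix $p$ and $s$. If $s\in S_{pv}$, then $0\le z_p-sk_{pv}<s$, so $k_{pv}$ equals $k:=\lfloor z_p/s\rfloor$. All such $v$ are therefore exposed descendants of $p$ on a *single* level. If $k\ge1$, then (3) bounds the sum of their values $z_v$ by $z_p+1<2(k+1)+1\le5k$. Integrating over $s$ gives
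$$\sum_{v\ne p}\frac{c_{pv}z_v}{k_{pv}}\le5.\tag{6}$$

For any vector $y$, the Cauchy–Schwarz inequality together with (5) and (6) yields
$$\sum_v\Big(\sum_{p\ne v}c_{pv}y_p\Big)^2\le\sum_vz_v\sum_{p\ne v}\frac{c_{pv}y_p^2}{k_{pv}}\le5\|y\|^2 .$$
So $\|c\|\le1+\sqrt5$. By (4) and the Gram bound of Step 3,
$$\|V^\theta(x)\|\le\sqrt2\,(1+\sqrt5)\|\theta\|\le5\|\theta\|.$$
With Step 1, this proves (P2). ∎

## 4 THEORETICAL ANALYSIS

We now rescale these families to obtain the minimax rates. The matching upper bounds use known methods and are proved in Appendix A.

### 4.1 Assumptions

For IL, we assume that $\|\nabla f_n\|\le G_f$ on $\Pi$ and that one of the following holds.

- **(F1)** $\Pi$ lies within distance $R$ of the origin.
- **(F2)** Each $f_n$ is $\mu_f$-strongly convex.

For the model, we assume one of the following.

- **(H1)** $\Theta$ has diameter at most $D_h$, and $\tilde h_n$ is $G_h$-Lipschitz.
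- **(H2)** $\tilde h_n$ is $\mu_h$-strongly convex and $G_h$-Lipschitz.
- **(H3)** $\hat g_\theta=\hat g_0+\Phi(\cdot)\theta$ with $\Phi$ continuous, $\|\Phi(\pi)\|\le1$ and $\|\theta^*\|\le B$.

The four cases of [1] combine (F1) or (F2) with (H1) or (H2). Case (H3) covers least-squares regression on bounded features.

### 4.2 Complexity of Convex Optimization

**Theorem 1.** *For all $G,B,L,R>0$ and $N\ge1$, the minimax error in Section 2.2 is*
$$\Theta\Big(\min\Big\{\frac{GR}{\sqrt N},\ \frac{BR}N,\ \frac{LR^2}{N^2}\Big\}\Big).$$
*The lower bound holds in dimension $O(N^9)$. If $G\ge B$, so that the Lipschitz promise on $X$ is redundant, it holds with $X$ a Euclidean ball.*

*Proof.* The three upper bounds are attained by projected subgradient descent [5], by Lemma 2 in Appendix A, and by the accelerated method of [9].

For the lower bound, take Proposition 2 with $m=20N$, and let $r=R/\sqrt m$. On the domain $rX$, use the features $(r/5)\phi_v(\cdot/r)$. By (P2), their Jacobian has norm at most 1. The parameter $5g\theta^\sigma$ has norm $5g\sqrt m$ and gives the objective $gr\,\psi_\sigma(\cdot/r)$. This objective is convex, $g$-Lipschitz and $(8mg/r)$-smooth. All promises hold for
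$$g=\min\Big\{G,\ \frac B{5\sqrt m},\ \frac{LR}{8m^{3/2}}\Big\}.$$
By Lemma 1, the expected error is at least $gr/8$, which has the stated order. The ball is treated in Appendix B. ∎

### 4.3 Complexity of Imitation Learning

**Theorem 2.** *Let $\gamma^2=\min\{G_f^2,E/N\}$, where $E$ equals $G_hD_h\sqrt N$ under (H1), $G_h^2/\mu_h$ under (H2), and $B^2$ under (H3). For all positive values of the constants and all $N\ge1$, the minimax excess cost is*
$$\Theta\big(\gamma R/\sqrt N\big)\ \text{ under (F1)},\qquad\Theta\big(\gamma^2/(\mu_fN)\big)\ \text{ under (F2)}.$$
*The lower bounds hold for deterministic two-step problems with a known expert and squared imitation loss. These problems can be chosen to satisfy either of the following.*

*(a) $J$ is convex, $\nabla_2F(\pi,\pi)=\nabla J(\pi)$, $\mathcal E=\mathbb EJ(\bar\pi)-\min_\Pi J$, and $d=O(N^9)$.*

*(b) $d=20N$, and under (F2) every model field is $O(\mu_fN)$-Lipschitz.*

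Thus the minimax rate is the smaller of the relevant entry below and the last entry in its row.

| | (H1) | (H2) | (H3) | Ignoring the model |
|---|---|---|---|---|
| (F1) | $\dfrac{R\sqrt{G_hD_h}}{N^{3/4}}$ | $\dfrac{RG_h}{\sqrt{\mu_h}\,N}$ | $\dfrac{RB}N$ | $\dfrac{RG_f}{\sqrt N}$ |
| (F2) | $\dfrac{G_hD_h}{\mu_fN^{3/2}}$ | $\dfrac{G_h^2}{\mu_f\mu_hN^2}$ | $\dfrac{B^2}{\mu_fN^2}$ | $\dfrac{G_f^2}{\mu_fN}$ |

*Proof of the lower bounds.* Take a path family of depth $m=20N$ and put $g=\gamma/40$. Choose $r,\mu>0$ with $\mu r=g/(8m)$, setting $r=R/\sqrt m$ under (F1) and $\mu=\mu_f$ under (F2).

**The environment.** Let $\Pi=rX$. Actions lie in $\mathbb R^{d+1}$, and policy $\pi$ plays $(\pi,0)$ at both steps. From the initial state, the action $(rx,0)$ leads to the state
$$(b,V)=\big(\psi_\sigma(x)-\langle V^\sigma(x),x\rangle,\ V^\sigma(x)\big).$$
Any other action has the effect of its projection onto $\Pi\times\{0\}$.

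The expert plays 0 in the initial state. In state $(b,V)$ it plays $a^*=(-2gV/\mu,\zeta)$, with $\zeta\ge0$ chosen so that $\frac\mu4\|a^*\|^2=grb+K$. By compactness, one constant $K$ makes this possible for all $x$ and $\sigma$. The expert therefore does not depend on $\sigma$.

Both the cost and the imitation loss equal $\mu/2$ times the squared distance to the expert's action. Hence $J(\pi^*)=0$ and $J(\pi)=F(\pi,\pi)$. Averaging the two steps gives
$$F(rx,ru)=\frac\mu2\|ru\|^2+gr\,\ell_\sigma(x,u)+K.\tag{7}$$
Each $f_n$ is $\mu$-strongly convex, and $\|\nabla f_n\|\le\mu r\sqrt m+g\le G_f$. At $\pi=rx$, the field to be predicted is $\mu\pi+gV^\sigma(x)$.

**The model under (H1) and (H3).** Let $\Theta=t\operatorname{conv}\{\theta^\sigma\}$ and write its elements as $t\vartheta$. Use a linear model with its exact squared error:
$$\hat g_{t\vartheta}(\pi)=\mu\pi+gV^\vartheta(x),\qquad\tilde h_n(t\vartheta)=g^2\|V^\vartheta(x_n)-V^\sigma(x_n)\|^2 .$$
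This model is realizable, and (1) holds with equality.

For (H3), take $t=5g$. Then $\|\Phi\|\le1$ by (P2), and $\|\theta^*\|=5g\sqrt m\le B$.

For (H1), take $t=D_h/\sqrt{2m}$, so that the diameter is at most $D_h$. By (P2), $\|V^\vartheta-V^\sigma\|\le2$ on the model class. The gradient of $\tilde h_n$ thus has norm at most $20g^2/t\le G_h$.

**The model under (H2).** Let $\vartheta=(\vartheta_1,\dots,\vartheta_m)$ range over $m$-tuples of probability vectors on the alphabet. Let $\Theta$ consist of the points $t\vartheta$, where $t=G_h/(4\mu_hm)$. Decode $\vartheta$ to a word $\hat\sigma$ by taking a largest entry of each $\vartheta_i$, with a fixed rule for ties. Put $\hat g_{t\vartheta}(\pi)=\mu\pi+gV^{\hat\sigma}(x)$.

Let $\kappa$ be the length of the visible prefix at $x_n$, and let $I$ be a fresh uniform index. Define
$$\tilde h_n(t\vartheta)=8g^2\max_{i\le\kappa}(1-\vartheta_{i,\sigma_i})+\frac{\mu_ht^2}2\big(\|\vartheta\|^2-2m\,\vartheta_{I,\sigma_I}+m\big).$$
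This loss is $\mu_h$-strongly convex in $t\vartheta$. Its Lipschitz constant is at most $8g^2/t+2\mu_htm\le G_h$. For every $I$, it vanishes at $\vartheta^*=(e_{\sigma_1},\dots,e_{\sigma_m})$.

To check (1), note that the last parenthesis has mean $\|\vartheta-\vartheta^*\|^2\ge0$. If $\hat\sigma^\kappa=\sigma^\kappa$, the prediction at $\pi_n$ is exact by (P1). Otherwise $\vartheta_{i,\sigma_i}\le1/2$ for some $i\le\kappa$. The first term is then at least $4g^2$, which bounds the squared prediction error by (P2).

**The excess cost.** In every case, the feedback is determined by the query, the visible prefix and $(I,\sigma_I)$. So Lemma 1 applies. Since $\mu r^2m/2=gr/16$, equation (7) gives
$$\epsilon_\Pi\le gr\big(\ell^*_\sigma+\tfrac1{16}\big)+K,\qquad J(r\bar x)\ge gr\,\psi_\sigma(\bar x)+K .$$
Hence $\mathcal E\ge gr/16$ on average over $\sigma$. This equals $gR/(16\sqrt m)$ under (F1) and $g^2/(128\mu_fm)$ under (F2).

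With the family of Proposition 2, we have $V^\sigma=\nabla\psi_\sigma$ and $\max_x\ell_\sigma(x,u)=\psi_\sigma(u)$. Then (7) gives (a). With the family of Proposition 1, the model fields have Lipschitz constant at most $\mu+2g/r=\mu(1+16m)$, which gives (b). ∎

The sampling in case (H2), which [1] allows, cannot be removed. An exact, strongly convex, realizable model loss has $\theta^*$ as its unique minimizer, so one round would identify the model. Case (H3) shows that $N^{-1}$ and $N^{-2}$ are also the optimal rates for a model class with exact feedback.

### 4.4 Comparison

**Convex optimization.** The first and third terms of Theorem 1 are the classical black-box rates [5, 10]. The classical lower bounds do not imply ours, because they impose no bound on a feature representation. For example, the standard hard quadratic has a Hessian of Frobenius norm about $L\sqrt N$. In monomial features this means $B\asymp LR\sqrt N$, and its lower bound reads only $BR/N^{5/2}$.

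Jiang and Mokhtari [4] combine online Hessian learning with acceleration and obtain $O(\min\{N^{-2},\sqrt{d\log N}\,N^{-5/2}\})$. Theorem 1 shows that no such joint gain is available for general features.

**Online learning and IL.** Lower bounds for adversarial online learning [11] let the losses change freely, whereas ours come from one fixed, realizable model. The IL lower bounds of [12, 13] arise from an unknown expert, whereas our expert is known.

Farina and Perdomo [14] study the same regret criterion in performative prediction, without a model class. They show that $\tilde\Theta(d\log(1/\varepsilon))$ deployments are optimal at high accuracy. Their lower bound, like ours, embeds hard convex optimization instances.

**Scope.** Our instances depend on $N$, and their dimension and smoothness constant grow with it. Growth in dimension is necessary by [14]. The rates of MoBIL-VI in [1] depend on neither quantity. The bound for MoBIL-Prox has an additional term involving the Lipschitz constant $L$ of the model fields. Theorem 2(b) covers horizons up to order $L/\mu_f$ and makes no claim about $N\to\infty$ with $L$ fixed.

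## 5 CONCLUSION

We have shown that the four rates of Cheng et al. are optimal under their assumptions on the losses, even when imitation amounts to minimizing a convex function with exact gradients. For convex optimization with known features, the best of subgradient descent, model-based prediction and Nesterov acceleration is optimal. These are worst-case statements over model classes, and a particular kernel may allow faster rates. We do not know whether the three-term bound of Theorem 1 remains tight on the Euclidean ball when $G\ll B$.

## A Matching Upper Bounds

The following is the MoBIL-VI analysis of [1]. We include it to make the dependence on the constants explicit.

**Lemma 2.** *Let each $f_n$ be $C^1$ and $\mu$-strongly convex, where $\mu\ge0$, and let $\hat g_n$ be a continuous field chosen before round $n$. Take $w_n>0$ and $\lambda\ge0$ with $\lambda+\mu>0$, and put $U_n=\frac\lambda2\|\cdot\|^2+\sum_{j\le n}w_jf_j$. Choose $\pi_n\in\Pi$ so that*
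$$\langle\nabla U_{n-1}(\pi_n)+w_n\hat g_n(\pi_n),\,u-\pi_n\rangle\ge0\qquad\text{for all }u\in\Pi .$$
*Then, with $\delta_n=\nabla f_n(\pi_n)-\hat g_n(\pi_n)$, every $u\in\Pi$ satisfies*
$$\sum_nw_n\big(f_n(\pi_n)-f_n(u)\big)\le\frac\lambda2\|u\|^2+\sum_n\frac{w_n^2\|\delta_n\|^2}{2(\lambda+\mu\sum_{j\le n}w_j)}.$$

*Proof.* The point $\pi_n$ exists by Brouwer's theorem. It satisfies $\langle\nabla U_n(\pi_n),\pi_n-u\rangle\le w_n\langle\delta_n,\pi_n-u\rangle$. By strong convexity, $U_n(\pi_n)-\min U_n$ is therefore at most the $n$th term of the last sum. Also $w_nf_n(\pi_n)\le U_n(\pi_n)-\min U_{n-1}$. Sum over $n$ and use $\min U_0\ge0$. ∎

Suppose that $\mathbb E\sum_n\|\delta_n\|^2\le E$.

- Under (F1), the choices $w_n=1$ and $\lambda=\sqrt E/R$ give $\mathcal E\le R\sqrt E/N$.
- Under (F2), the choices $w_n=n$ and $\lambda=0$ give $\mathcal E\le2E/(\mu_fN^2)$.

It remains to obtain the values of $E$ in Theorem 2. The prediction $\hat g_n=0$ gives $E=G_f^2N$. Otherwise we predict with $\hat g_{\theta_n}$. By (1), $\mathbb E\|\delta_n\|^2\le\mathbb E\tilde h_n(\theta_n)$.

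- **(H1).** Online gradient descent with a tuned constant step [15] has regret at most $G_hD_h\sqrt N$ against $\theta^*$, whose loss is zero.
- **(H2).** Let $\theta_n$ minimize $\sum_{j<n}j\tilde h_j$. The argument of Lemma 2, with subgradients and zero predictions, gives $\sum_nn\tilde h_n(\theta_n)\le NG_h^2/\mu_h$. The rounds $n>N/2$ thus have total expected squared error at most $2G_h^2/\mu_h$. Play arbitrarily before these rounds and apply Lemma 2 to them alone.
- **(H3).** Use the Widrow–Hoff rule [16], with $\theta_1=0$ and $\theta_{n+1}=\theta_n+\Phi(\pi_n)^\top\delta_n$. Since $\delta_n=\Phi(\pi_n)(\theta^*-\theta_n)$, we have $\|\theta^*-\theta_{n+1}\|^2\le\|\theta^*-\theta_n\|^2-\|\delta_n\|^2$. Hence $E=B^2$.

For Theorem 1, apply the last case to the linear losses $\langle\nabla f(x_n),\cdot\rangle$, with $\Phi$ the transposed Jacobian of $\phi$. By convexity, the average of the queries has error at most $BR/N$.

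## B The Lower Bound on a Euclidean Ball

We use a chain whose links are flat near zero, as in [17]. The additional point is to make the chain linear in features with a bounded Jacobian.

**Construction.** Let $m=N+2$, $\tau=1/(20m)$ and $M=1600m^4$. The variable is a tuple $x=(x^1,\dots,x^m)$ of $M\times M$ matrices, restricted to the ball of radius $\sqrt m$ in $\mathbb R^{mM^2}$. Let $x^0$ be the fixed matrix whose only nonzero entry is $x^0_{11}=1$.

For $i\le m$ and $a\le M$, let $\alpha_{ia}$ be the norm of column $a$ of $x^{i-1}$, and $\beta_{ia}$ the norm of row $a$ of $x^i$. Define
$$W_{ia}=\tau\ln\Big(e^{\sqrt{\tau^2+\alpha_{ia}^2}/\tau}+e^{\sqrt{\tau^2+\beta_{ia}^2}/\tau}\Big).$$
This function is convex, 1-Lipschitz and $O(1/\tau)$-smooth, and $0\le W_{ia}-\max\{\alpha_{ia},\beta_{ia}\}\le2\tau$.

Let $\Gamma(0)=0$, and let $\Gamma'$ equal 0 up to $4\tau$, equal 1 from $8\tau$ on, and be linear in between. Then $\Gamma(t)\ge(t-6\tau)_+$. For $\sigma\in\{1,\dots,M\}^m$, put $\sigma_0=1$, $y_0=1$, $y_i=x^i_{\sigma_{i-1}\sigma_i}$, and
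$$\psi_\sigma(x)=\sum_{i=1}^m\Gamma(W_{i,\sigma_{i-1}}-y_i).$$
Each term is convex, $O(m)$-smooth, and involves only two consecutive matrices. So $\psi_\sigma$ is convex and $O(m)$-smooth. It vanishes at the indicator of the path, which lies in the ball. Since $W_{i,\sigma_{i-1}}\ge y_{i-1}$, telescoping gives
$$\psi_\sigma(x)\ge0.7-y_m.\tag{8}$$

**Features.** Let $\phi_{ia}=\Gamma(W_{ia})$ and $\phi_{iab}=\Gamma(W_{ia}-x^i_{ab})-\Gamma(W_{ia})$. Then $\psi_\sigma$ is a sum of $2m$ features. For $W>0$ we have
$$|\Gamma'(W-y)-\Gamma'(W)|\le4|y|/W .$$
For $W\le16\tau$ this follows from the Lipschitz constant of $\Gamma'$. For $W>16\tau$ the left side is at most 1, and is zero unless $y>W/2$.

The coefficient of $\nabla W_{ia}$ in $\nabla\langle\theta,\phi\rangle$ is consequently at most $|\theta_{ia}|+4(\sum_b\theta_{iab}^2)^{1/2}$ in absolute value, because $\beta_{ia}\le W_{ia}$. Each coordinate of $x$ occurs in at most two of the $W_{ia}$, so these terms contribute norm at most $\sqrt{34}\|\theta\|$. The direct derivatives in $x^i_{ab}$ contribute at most $\|\theta\|$. The Jacobian of $\phi$ thus has norm at most 7.

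**Hardness.** Call $(i,a)$ *active* at $x$ if $\max\{\alpha_{ia},\beta_{ia}\}\ge\tau$. At most $2m/\tau^2=800m^3$ pairs with $i\ge2$ are active. If $(i,\sigma_{i-1})$ is inactive, then $|y_i|<\tau$ and the $i$th term of $\psi_\sigma$ vanishes near $x$.

Draw $\sigma$ uniformly and count the output as query $N+1$. Consider the modified run in which query $n$ is answered using only the first $n$ terms. In this run, query $n$ is independent of $\sigma_n,\dots,\sigma_m$. It therefore activates some $(i,\sigma_{i-1})$ with $i>n$ with probability at most $800m^3/M$.

By a union bound, with probability at least $1/2$ this happens for no query. The modified run then agrees with the true run, and the output has $|y_m|<\tau$. By (8), its error is at least $1/2$.

Finally, rescale as in Theorem 1, with $r=R/\sqrt m$, features $(r/7)\phi(\cdot/r)$ and objective $gr\,\psi_\sigma(\cdot/r)$. The parameter has norm $7g\sqrt{2m}$, and the smoothness constant is $O(mg/r)$. We may take $g\asymp\min\{B/\sqrt m,\ LR/m^{3/2}\}$. The objective is then $B$-Lipschitz, hence $G$-Lipschitz, and the expected error is at least
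$$\frac{gr}4\asymp\min\Big\{\frac{BR}N,\ \frac{LR^2}{N^2}\Big\}.\qquad∎$$
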